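\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newenvironment{pf}{\par\noindent\textbf{Proof:} }{\hfill$\square$\par\medskip}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\w}{\mathfrak{w}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{The Limits of Cohesiveness as a Criterion for Synchronization on Compact Lie Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kuramoto oscillators that remain within an arc shorter than $\pi/2$ converge to a stable locked solution on every connected undirected graph. In this work, it is shown that no such graph-independent radius exists on any non-Abelian compact connected Lie group. The coupling is the gradient of any smooth potential that is invariant under conjugation and inversion and has a non-degenerate minimum at the identity. If $\kappa$ is the eigenratio of the graph Laplacian, then pairwise distances below $c\kappa^{-1/4}$ guarantee locking and stability, and both conclusions fail on rings at distances $C\kappa^{-1/4}$. If the Lie algebra is simple and the potential is analytic, agents that remain arbitrarily close to each other on a suitable weighted graph can approximate any smooth flow on a closed manifold, including chaotic flows. Solutions at rest do have a graph-independent stability radius. For the trace potential on $U(q)$ and $SU(q)$, $q\geq2$, its exact value is $\pi/8$, measured in eigenvalue angles from a common center.
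\end{abstract}

\section{Introduction}

Networks of agents with different natural velocities model oscillator populations, power grids and formations of rigid bodies. On the circle, their analysis rests on one principle: cohesiveness implies synchronization. If the phases remain in an arc of length $\gamma<\pi/2$, then the phase differences converge, and the limit is exponentially stable and is the only locked configuration of its kind. This holds for all natural frequencies and all connected undirected graphs \cite{DB}. It reduces the synchronization problem to keeping the agents close together.

Lohe \cite{Lohe} extended the Kuramoto model to unitary groups. For all-to-all coupling with a large gain, the formation and orbital stability of locked solutions were proved by Ha and Ryoo \cite{HR}, and on general Lie groups by Ryoo \cite{Ryoo}. DeVille \cite{DeV} studied synchronous, nearly synchronous and twisted solutions on other graphs. Seshan, Banavar and Mahindrakar \cite{SBM} gave a common framework for groups with a bi-invariant metric, and stated the stability part of the principle in it \cite[Section 6.5]{SBM}. According to their statement, a synchronous solution is exponentially stable on any connected graph if its inter-agent errors lie in a neighborhood of the identity on which the gradient of the potential is a diffeomorphism.

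It is natural to ask how much of the principle can hold when the group is not commutative. Two notions of synchrony that agree on the circle must then be separated. A solution may be \emph{locked}, with constant inter-agent errors, or its agents may share a common left velocity. The present work treats both. For the potentials of Definition \ref{adm}, which include those of \cite{SBM} and the Lohe potential, it contains the following results.

\begin{enumerate}
\item Let $\kappa$ be the ratio of the largest to the smallest non-zero Laplacian eigenvalue. If the pairwise distances remain below $c\kappa^{-1/4}$, then the agents lock, and locked solutions with this property are stable (Theorem \ref{suff}).
\item The exponent $1/4$ cannot be improved for any non-Abelian compact connected group or any such potential. Unweighted rings of $n$ agents, with $n$ a large multiple of $4$, have unstable locked solutions and solutions that never lock, with all distances $O(n^{-1/2})=O(\kappa^{-1/4})$ (Theorem \ref{ring}).
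\item Solutions with a common left velocity are stable within a graph-independent radius. For the trace potential on $U(q)$ and $SU(q)$, $q\geq2$, the best radius about a common center is $\pi/8$ in eigenvalue angle. On $SU(2)$ this gives a tree that contradicts the statement in \cite{SBM} (Theorem \ref{rest}).
\item If the Lie algebra is simple and the potential is analytic, every smooth flow on a closed manifold is approximated, up to a change of time scale, on an attracting invariant manifold of some weighted network whose agents stay arbitrarily close together (Theorem \ref{univ}).
\end{enumerate}

Chaos is known in Kuramoto networks, for example with phase lags \cite{BPM}. In the last result the coupling is symmetric and attractive, and every spring is arbitrarily close to its rest position. The proof follows the method of realization of vector fields of Pol\'a\v{c}ik \cite{Pol} and Vakulenko \cite{Vak}. It also uses phase reduction \cite{HI} and a density argument from neural networks \cite{LLPS}. Its main new ingredient is a cohesive network whose response to a small force can be prescribed at will. That construction is inspired by the fact that passive RC circuits can have voltage gain above one \cite{Eps}.

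\section{Mathematical Preliminaries}

\subsection{Graph Theoretic Preliminaries}

Graphs have $n\geq2$ nodes and weights $a_{ij}=a_{ji}\geq0$, and are connected. The eigenvalues of the Laplacian are $0=\lambda_1<\lambda_2\leq\dots\leq\lambda_n$, and the \emph{eigenratio} is $\kappa=\lambda_n/\lambda_2$. For the unweighted ring with $n$ even, $\kappa=1/\sin^2(\pi/n)$.

\subsection{Geometric and Group Theoretic Preliminaries}

Let $G$ be a compact connected Lie group with identity $e$, Lie algebra $\g$ and a bi-invariant metric. Denote the distance by $d$ and the open ball of radius $\eps$ about $e$ by $B_\eps$. The adjoint action on $\g$ is $\Ad_g$, and $\ad_X=[X,\cdot\,]$.

\begin{defn}\label{adm}
A smooth function $V:G\to\mathbb{R}$ is \textbf{admissible} if $V(hgh^{-1})=V(g)=V(g^{-1})$ for all $g,h$, and its Hessian $P$ at $e$ is positive definite.
\end{defn}

The $G$-polar Morse functions of \cite{SBM} are admissible, since equality of the left and right translated gradients means that $V$ is constant on conjugacy classes. The \emph{trace potential} $V(g)=\re\tr(I-g)$ on a closed connected subgroup of $U(q)$, with the metric $\re\tr(X^*Y)$, is also admissible.

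Fix an admissible $V$. Let $F:G\to\g$ be its left translated gradient, so that $\langle F(g),\xi\rangle=\frac{d}{dt}\big|_0V(g\exp t\xi)$. The symmetries of $V$ give
\begin{align}
F(hgh^{-1})=\Ad_hF(g),\qquad F(g^{-1})=-F(g). \label{Fsym}
\end{align}
Define $K(g,h)\in\End(\g)$ by $K(g,h)\xi=\frac{d}{dt}\big|_0F(h^{-1}\exp(t\xi)g)$.

\begin{lem}\label{Klem}
We have $K(g,h)=K(h,g)$, $K(h,h)=P\Ad_h^{-1}$ and
\begin{align}
K(xgy,xhy)&=\Ad_y^{-1}K(g,h)\Ad_x^{-1}, \label{Keq}\\
K(\exp X,\exp Y)&=P\left(I-\tfrac12\ad_X-\tfrac12\ad_Y\right)+O(\|X\|^2+\|Y\|^2). \label{Kexp}
\end{align}
\end{lem}
\begin{pf}
The exact identities follow from the definition and \eqref{Fsym}. Since $F\circ\exp$ is odd, its derivative at $Z$ is $P+O(\|Z\|^2)$. By the Baker--Campbell--Hausdorff formula, the $t$-derivative at $0$ of $\log(\exp(-Y)\exp(t\xi)\exp X)$ is $\xi-\frac12[X+Y,\xi]$ up to terms of second order in $X,Y$. This gives \eqref{Kexp}.
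\end{pf}

\begin{lem}\label{root}
If $G$ is non-Abelian, it has a closed connected subgroup $G_1$ whose Lie algebra has a basis with $[e_1,e_2]=e_3$, $[e_2,e_3]=e_1$, $[e_3,e_1]=e_2$ and contains $F(G_1)$. Moreover $F(\exp\theta e_3)=f(\theta)e_3$, where $f$ is odd and periodic with $f'(0)>0$.
\end{lem}
\begin{pf}
Let $G_1$ be the three-dimensional subgroup of a root of a maximal torus, with $e_3$ along the coroot. By \eqref{Fsym}, $F(\exp\theta e_3)$ is fixed by the torus, and so lies in its Lie algebra. The reflection in the root inverts $\exp\theta e_3$, and hence reverses this vector. The vector is therefore a multiple of $e_3$. Every element of $G_1$ is conjugate in $G_1$ to some $\exp\theta e_3$, and the claims follow.
\end{pf}

\subsection{Review of Normally Attracting Manifolds}

Fix an integer $r\geq3$. A compact invariant manifold without boundary is called \emph{normally attracting} if it is $r$-normally hyperbolic and all its normal directions are contracted. Such a manifold is asymptotically stable. The following standard facts are used in Section \ref{secuniv}.

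\begin{itemize}
\item \emph{Persistence} \cite{Fen71,HPS}. After a $C^r$-small perturbation of the vector field or diffeomorphism, there is a $C^r$-close normally attracting manifold. It is the maximal invariant set in a fixed neighborhood, and it depends in a $C^r$ way on parameters.
\item \emph{Slow manifolds} \cite{Fen79}. Consider $\dot x=a(x,u)$, $\dot u=\Lambda b(x,u)$. Suppose that $b(x,u_0(x))=0$ and $\partial_ub(x,u_0(x))$ is Hurwitz for $x$ in a closed ball. As $\Lambda\to\infty$ there is a locally invariant graph converging to $u_0$ in $C^r$, with normal contraction rate of order $\Lambda$.
\end{itemize}
These reductions can be nested. If $N\subset N'$ are invariant, the linearized flow on the normal bundle of $N$ is block triangular. So it suffices to check the rates normal to $N$ within $N'$, and the rates normal to $N'$, separately.

\section{The Synchronization Protocol}

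\subsection{Synchronization notions}

With the gain absorbed in the weights, the protocol of \cite{SBM} is
\begin{align}
g_i^{-1}\dot g_i=\w_i-\sum_{j=1}^na_{ij}F(E_{ij}),\qquad E_{ij}=g_j^{-1}g_i, \label{sync}
\end{align}
where $\w_i\in\g$ are the natural velocities. For the trace potential on $U(q)$, it is the Lohe model written for the inverses of the states. The system commutes with a common left translation. It therefore defines a flow on the \emph{shape space} $G^n/G$, on which the errors $E_{i1}$ are coordinates.

\begin{defn}
A solution of \eqref{sync} is
\begin{itemize}
\item \textbf{$\eps$-cohesive} if $d(g_i(t),g_j(t))<\eps$ for all $i,j$ and all $t\geq0$;
\item \textbf{locked} if all the errors $E_{ij}$ are constant.
\end{itemize}
A locked solution is an equilibrium in shape space. It is \textbf{stable} if the linearization there is Hurwitz, and \textbf{unstable} if the linearization has an eigenvalue with positive real part.
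\end{defn}

Locked solutions have the form $g_i(t)=\exp(t\Omega)h_i$. Conversely, on any graph, any choice of $\Omega\in\g$ and $h_i\in G$ gives a locked solution for the natural velocities
\begin{align}
\w_i=\Ad_{h_i}^{-1}\Omega+\sum_ja_{ij}F(h_j^{-1}h_i). \label{design}
\end{align}

\subsection{The linearization}

Write an infinitesimal variation of a solution as $\exp(\phi_i)g_i$. The left velocity changes by $\Ad_{g_i}^{-1}\dot\phi_i$, and to first order the error becomes $g_j^{-1}\exp(\phi_i-\phi_j)g_i$. The variational equation is thus
\begin{align}
\Ad_{g_i}^{-1}\dot\phi_i=-\sum_ja_{ij}K(g_i,g_j)(\phi_i-\phi_j). \label{var}
\end{align}
The \emph{constants}, for which all $\phi_i$ are equal, are the variations that do not change the shape. We write $\phi^\circ$ for $\phi$ with its mean over $i$ subtracted.

At a locked solution, use instead the variations $\exp(t\Omega)\exp(\phi_i)h_i$, and put
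\[
A=\ad_\Omega,\qquad R_i=\Ad_{h_i}^{-1},\qquad K_{ij}=K(h_i,h_j).
\]
By \eqref{Keq}, equation \eqref{var} becomes $\dot\phi=\mathcal J\phi$, where
\begin{align}
(\mathcal J\phi)_i=-A\phi_i-R_i^{-1}\sum_ja_{ij}K_{ij}(\phi_i-\phi_j). \label{jac}
\end{align}
The linearization in shape space is $\mathcal J$ modulo the constants.

\textbf{Note:} If $G$ is Abelian, then $\Ad$ is trivial and $K(g_i,g_j)$ is the Hessian of $V$ at $E_{ij}$. As long as these Hessians are uniformly positive definite, \eqref{var} makes $\|\phi^\circ\|^2$ decay exponentially on every graph. This is the classical proof that cohesiveness implies synchronization. In general, the factor $\Ad_{g_i}^{-1}$ prevents this argument.

\section{The Cohesiveness Needed for Locking}

\subsection{A sufficient condition for arbitrary graphs}

\begin{thm}\label{suff}
There is $c>0$, depending only on $G$, its metric and $V$, such that the following hold for every graph, all natural velocities and every $\eps\leq c\kappa^{-1/4}$.
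\begin{enumerate}
\item Every $\eps$-cohesive locked solution is stable.
\item The shape of every $\eps$-cohesive solution converges exponentially to that of a locked solution.
\end{enumerate}
\end{thm}
\begin{pf}
Orient the edges and set $(\mathcal D\phi)_{ij}=\sqrt{a_{ij}}\,P^{1/2}(\phi_i-\phi_j)$. Then
\[
\alpha\|\phi^\circ\|^2\leq\|\mathcal D\phi\|^2\leq\beta\|\phi^\circ\|^2,\qquad
\alpha=\lambda_2\lambda_{\min}(P),\quad\beta=\lambda_n\lambda_{\max}(P).
\]
Along an $\eps$-cohesive solution, multiply \eqref{var} by $\Ad_{g_1}$. By \eqref{Keq}, this replaces each $g_i$ in the coefficients by $g_ig_1^{-1}\in B_\eps$. Since $K(g,h)=K(h,g)$, we obtain
\[
(I+X(t))\dot\phi=-\mathcal D^T(I+Y(t))\mathcal D\phi .
\]
Here $X$ and $Y$ are block diagonal, with norms at most $\eta=C_0\eps$, and $C_0$ does not depend on the network. Put $y=\|\mathcal D\phi\|$. Taking inner products with $\phi^\circ$ and with $\dot\phi$ gives
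\begin{align*}
\tfrac12\tfrac{d}{dt}\|\phi^\circ\|^2&\leq-(1-\eta)y^2+\eta\alpha^{-1/2}y\|\dot\phi\|,\\
\tfrac12\tfrac{d}{dt}y^2&\leq-(1-\eta)\|\dot\phi\|^2+\eta\beta^{1/2}y\|\dot\phi\|.
\end{align*}
Let $W=\|\phi^\circ\|^2+(\alpha\beta)^{-1/2}y^2$ and $x=(\alpha\beta)^{-1/4}\|\dot\phi\|$. Then
\[
\tfrac12\dot W\leq-(1-\eta)(x^2+y^2)+2\eta(\beta/\alpha)^{1/4}xy.
\]
Choose $c$ so that $\eta(\beta/\alpha)^{1/4}\leq\frac14$. Since $W\leq2y^2/\alpha$, we get $\dot W\leq-y^2\leq-\alpha W/2$. Hence $\phi^\circ$ decays exponentially for every solution of \eqref{var}, which proves the first claim.

The system is autonomous, so $\phi_i=\dot g_ig_i^{-1}$ solves \eqref{var}. For this choice, $E_{ij}^{-1}\dot E_{ij}=\Ad_{g_i}^{-1}(\phi_i-\phi_j)$ decays exponentially. The shape therefore converges, and its limit is an equilibrium.
\end{pf}

\subsection{Ring graph}

We now show that the exponent in Theorem \ref{suff} is optimal. The agents are placed at the corners of a small square, which the ring traverses repeatedly. A disturbance of wave number $s$ is damped at rate $s^2$ by the coupling. When the locked solution rotates, the disturbance is also amplified at a rate proportional to $s$ times the area of the square.

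\begin{thm}\label{ring}
Let $G$ be non-Abelian. There is a constant $C$ such that, for every sufficiently large multiple $n$ of $4$, the following hold on the unweighted ring with $\eps=C/\sqrt n\leq C\kappa^{-1/4}$.
\begin{enumerate}
\item For some natural velocities, there is an unstable $\eps$-cohesive locked solution.
\item For some natural velocities, there is an $\eps$-cohesive solution whose shape is periodic and not constant.
\end{enumerate}
\end{thm}
\begin{pf}
We work in the subgroup $G_1$ of Lemma \ref{root}. The set $G_1^n$ is invariant when the $\w_i$ lie in its Lie algebra, so both claims pass from $G_1$ to $G$. On this Lie algebra $P=pI$, with $p=f'(0)$. Put $J_l=\ad_{e_l}$ and $S=\exp(\frac\pi2J_3)$, and define the natural velocities by \eqref{design} with
\[
\Omega=2p\,e_3,\qquad h_j=\exp(\rho S^je_1),\quad j\in\mathbb Z/n\mathbb Z .
\]
Lemma \ref{Klem} gives $R_j=S^jRS^{-j}$ and $K_{j,j+1}=pS^jKS^{-j}$, where
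\[
R=\exp(-\rho J_1),\qquad K=I-\tfrac\rho2(J_1+J_2)+O(\rho^2).
\]

\emph{Fourier decomposition.} For $|z|=1$ put $U=zS$. The vectors $\phi_j=U^j\xi$, with $z^n=1$ and $\xi\in\mathbb C^3$, span all complex variations. On them $\mathcal J/p$ acts through the matrix
\begin{align}
\mathcal B=-2J_3-R^{-1}(I-U^{-1})K(I-U). \label{bloch}
\end{align}
Regard $e_1,e_2,e_3$ as orthonormal, and let $u_{\pm1}=(e_1\mp\ii e_2)/\sqrt2$ and $u_0=e_3$. Then $J_3u_\nu=\ii\nu u_\nu$ and $Su_\nu=\ii^\nu u_\nu$.

At $\rho=0$ the matrix $\mathcal B$ is diagonal in this basis, and its eigenvalues have the distinct imaginary parts $-2\nu$. For small $\rho$ they therefore continue to three smooth simple branches, for all $z$. Write the branch $\nu$ as $\mu_\nu(\rho,s)$, where $z=\ii^{-\nu}e^{\ii s}$ and $-\pi<s\leq\pi$. Then
\[
\mu_\nu(0,s)=-2\ii\nu-(2-2\cos s),\qquad\mu_\nu(\rho,0)=-2\ii\nu,
\]
and $\mu_{-\nu}(\rho,-s)=\overline{\mu_\nu(\rho,s)}$. The modes with $s=0$ are the constants. The spectrum in shape space is given by the non-zero multiples $s$ of $2\pi/n$. By Taylor's formula,
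\begin{align}
\re\mu_\nu(\rho,s)=-(2-2\cos s)+b_\nu(\rho)s+\rho s^2r_\nu(\rho,s), \label{disp}
\end{align}
with $b_\nu$ and $r_\nu$ smooth. The conjugation symmetry gives $b_0=0$.

\emph{The coefficient $b_1$.} Take $\nu=1$ and $s=0$. In the basis $u_1,u_0,u_{-1}$,
\[
I-U=\diag(0,1+\ii,2),\qquad I-U^{-1}=\diag(0,1-\ii,2).
\]
The right eigenvector of $\mathcal B$ for $-2\ii$ is $u_1$. Write the left eigenvector as $\psi R$, with $\psi Ru_1=1$. Then $\psi=u_1^*+O(\rho)$, so $\psi(I-U^{-1})=O(\rho)$, and
\[
2\psi R(J_3-\ii I)+\psi(I-U^{-1})K(I-U)=0.
\]
Apply this row vector to $u_0$. Since $u_1^*J_1u_0=-\ii/\sqrt2$, the result is
\[
-2\ii\left(\psi u_0+\ii\rho/\sqrt2\right)+2\psi u_0=O(\rho^2).
\]
Thus $(1-\ii)\psi u_0=-\rho/\sqrt2+O(\rho^2)$. Also $Ku_1=u_1+\frac{(1+\ii)\rho}{2\sqrt2}u_0+O(\rho^2)$. First-order perturbation of a simple eigenvalue now gives
\[
\partial_s\mu_1(\rho,0)=\psi R(\partial_s\mathcal B)u_1=\ii\,\psi(I-U^{-1})Ku_1=\frac{1-\ii}{4}\rho^2+O(\rho^3).
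\]
Hence $b_1(\rho)=\rho^2/4+O(\rho^3)$.

\emph{Loss of stability.} Let $\rho=\tau/\sqrt n$ with $1\leq\tau\leq6$. By \eqref{disp}, as $n\to\infty$,
\[
n^2\re\mu_1(\tau/\sqrt n,2\pi/n)\longrightarrow2\pi\left(\tau^2/4-2\pi\right)\quad\text{in }C^1[1,6].
\]
The limit is positive at $\tau=6$. Since $d(h_i,h_j)\leq2\rho\|e_1\|$ in the metric of $G$, the first claim holds with $C=13\|e_1\|$.

The same limit shows that the pair $\mu_{\pm1}(\rho,\pm2\pi/n)$ crosses the imaginary axis transversally, near $\mp2\ii$, at a value of $\tau$ close to $\sqrt{8\pi}$. For large $n$, all other modes with $s\neq0$ have negative real part. Indeed, the last term of \eqref{disp} is $o(1)(2-2\cos s)$. This settles $\nu=0$, and $\nu=1$ with $s<0$. For $\nu=1$ and $s\geq4\pi/n$, we have $(2-2\cos s)/s\geq(4\pi-o(1))/n$, while $b_1\leq(9+o(1))/n$. The case $\nu=-1$ follows by conjugation.

The Hopf bifurcation theorem \cite[Theorem 3.4.2]{GH} now gives non-constant periodic orbits in $G_1^n/G_1$, arbitrarily close to the equilibrium, for parameters arbitrarily close to the crossing. This proves the second claim.
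\end{pf}

Together with the Note after \eqref{jac}, this gives a characterization.

\begin{cor}
There is an $\eps>0$ such that all $\eps$-cohesive locked solutions on all graphs are stable if and only if $G$ is Abelian.
\end{cor}

\section{Solutions with a Common Left Velocity}

Suppose that all agents have the same left velocity at all times. Summing \eqref{sync} over $i$ shows that it is the mean $\w_S$ of the $\w_i$ \cite{SBM}. The errors then evolve by conjugation with $\exp(-t\w_S)$, so \eqref{sync} and \eqref{Fsym} force $[\w_i,\w_S]=0$. Right multiplication by $\exp(-t\w_S)$ is therefore an isometric change of variables to the system with natural velocities $\w_i-\w_S$, in which the given solution is at rest. It suffices to study locked solutions with $\Omega=0$.

Call a real operator $T$ \emph{sectorial} if $\langle T\xi,\xi\rangle$ is non-zero with argument in $(-\pi/4,\pi/4)$ for every complex $\xi\neq0$. Positive combinations of sectorial operators are sectorial. A sectorial operator has its spectrum in the open right half-plane.

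\begin{thm}\label{rest}
Consider a solution at rest, $g_i(t)=h_i$.
\begin{enumerate}
\item If all $R_i$ and $K_{ij}$ are sectorial, the solution is stable. In particular, it is stable if all $h_i$ lie in a ball whose radius does not depend on the graph.
\item For the trace potential on a closed connected subgroup of $U(q)$, the solution is stable if every eigenvalue of every $h_i$ has argument in $(-\pi/8,\pi/8)$.
\item For $U(q)$ and $SU(q)$ with $q\geq2$, the number $\pi/8$ cannot be increased, even for unweighted trees.
\end{enumerate}
\end{thm}
\begin{pf}
1. Let $\lambda$ be an eigenvalue in shape space. Then $\mathcal J\phi=\lambda\phi+\xi$ for a non-constant $\phi$ and a constant $\xi$. If $\lambda\neq0$, adding $\xi/\lambda$ to $\phi$ removes $\xi$. If $\lambda=0$, multiplying the $i$th equation by $R_i$ and summing gives $\sum_iR_i\xi=0$, so $\xi=0$. In both cases,
\[
\lambda\sum_i\langle R_i\phi_i,\phi_i\rangle=-\sum_{i<j}a_{ij}\langle K_{ij}(\phi_i-\phi_j),\phi_i-\phi_j\rangle.
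\]
Both sums are non-zero with argument in $(-\pi/4,\pi/4)$, and so $\re\lambda<0$. If the $h_i$ lie in a small ball, a left translation moves its center to $e$. Then $R_i$ and $K_{ij}$ are close to $I$ and $P$, and are sectorial.

2. Here $F(g)=\mathrm{pr}(g)$, where $\mathrm{pr}$ is the orthogonal projection of $\mathbb C^{q\times q}$ onto $\g$. Hence $K_{ij}\xi=\mathrm{pr}(h_j^{-1}\xi h_i)$ and $R_i=K_{ii}$. The map $\xi\mapsto h_j^{-1}\xi h_i$ is an orthogonal operator on the real space $\mathbb C^{q\times q}$, and its eigenvalues have arguments in $(-\pi/4,\pi/4)$. Being normal, it is sectorial, and so is its compression to $\g$.

3. Let $\pi/8<\rho<\pi/4$ and $H=\diag(\ii,-\ii,0,\dots,0)$. Take two adjacent hubs at $\exp(\rho H)$, and give each of them $l$ leaves at $\exp(-\rho H)$. All weights are $1$. Write $h_j=\exp(t_jH)$. Consider variations $\phi_j$ whose only non-zero entries are $z_j$ in position $(1,2)$ and $-\bar z_j$ in position $(2,1)$. They form an invariant subspace, on which \eqref{jac} reads
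\[
\dot z_j=-\sum_ka_{jk}e^{\ii(t_j-t_k)}(z_j-z_k).
\]
Give the two hubs the values $\pm z$ and their leaves the values $\pm y$. With $\zeta=e^{2\ii\rho}$, the eigenvalue equations are $\lambda y=-\zeta^{-1}(y-z)$ and $\lambda z=-l\zeta(z-y)-2z$. Thus
\[
\lambda^2+(l\zeta+2+\zeta^{-1})\lambda+2\zeta^{-1}=0.
\]
One root is $-2e^{-4\ii\rho}/l+O(l^{-2})$. Its real part is positive for large $l$.
\end{pf}

\textbf{Note:} On $SU(2)$ the trace potential is $G$-polar Morse. Its gradient $F$ is a diffeomorphism from the open hemisphere about $e$ onto a ball. All errors in the last example lie in this hemisphere, since $2\rho<\pi/2$. The stability statement of \cite[Section 6.5]{SBM} therefore needs a smaller neighborhood, and part 1 supplies one.

\section{Arbitrary Dynamics of Cohesive Agents}\label{secuniv}

Without a restriction on the graph, cohesiveness excludes no robust dynamics at all.

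\begin{thm}\label{univ}
Let $\g$ be simple and let $V$ be admissible and real-analytic. Let $\eps>0$, let $X$ be a smooth vector field on a closed manifold $M$, and let $\mathcal U$ be an open $C^1$ neighborhood of $X$. Then there is a network \eqref{sync}, on a connected undirected graph with positive edge weights, whose shape space contains a compact invariant manifold with the following properties.
\begin{itemize}
\item It is asymptotically stable.
\item On it, $d(g_i,g_j)<\eps$ for all $i,j$.
\item A $C^2$ diffeomorphism onto $M$ carries its vector field to $\delta X'$, for some $X'\in\mathcal U$ and some constant $\delta>0$.
\end{itemize}
\end{thm}

The theorem applies, for example, to the trace potentials on $SO(3)$ and $SU(q)$, $q\geq2$. The proof has three steps. We first build a stable locked cluster with a rich set of responses to external forces. We then show that phase equations with signed, directed couplings can approximate any flow. Finally, we obtain these equations by coupling copies of the cluster weakly, with positive symmetric weights.

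Since $\g$ is simple, $P$ is scalar. Rescaling $V$ and the weights, assume $P=I$. Fix $\Omega=e_3$ from Lemma \ref{root}, so that $A=\ad_\Omega\neq0$. Fix $\eps_0<\eps/5$ so small that $\Ad_h$, $K(h,h')$ and $\Ad_hK(h,h')$ are sectorial for $h,h'\in B_{\eps_0}$. One more smallness condition on $\eps_0$, depending only on $G$, its metric and $V$, is imposed in Section \ref{weak}.

\subsection{Clusters and their responses}

It is convenient to allow masses temporarily. A \emph{cluster} is a connected weighted graph with positions $h_i\in B_{\eps_0}$ and masses $m_i>0$, such that
\[
(\mathcal J\phi)_i=-A\phi_i-m_i^{-1}R_i^{-1}\sum_ja_{ij}K_{ij}(\phi_i-\phi_j)
\]
is Hurwitz modulo the constants. With unit masses, this is a stable locked solution. An agent with $h_i=e$ is called a \emph{port}.

On the constants $\mathcal J$ equals $-A$, which has imaginary spectrum. So there is exactly one linear map $\Pi:\g^n\to\g$ that is the identity on constants and satisfies $\Pi\mathcal J=-A\Pi$. Write $\Pi\phi=\sum_im_iZ_iR_i\phi_i$, and call $Z_i\in\End(\g)$ the \emph{response} of agent $i$. Equivalently, the responses are the unique solution of
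\begin{align}
\sum_im_iZ_iR_i=I,\qquad\sum_ja_{ij}(Z_i-Z_j)K_{ij}=m_i[A,Z_iR_i]\quad\text{for all }i. \label{resp}
\end{align}
To pass to limits in \eqref{resp}, we use the fact that solutions of a convergent family of linear systems converge when the limit system has exactly one solution.

\begin{lem}\label{star}
There is a cluster in which the ranges of the differences $Z_i-Z_j$ together span $\g$.
\end{lem}
\begin{pf}
The adjoint representation of a compact simple Lie algebra is absolutely irreducible. By Burnside's theorem, $\Ad(G)$ spans $\End(\g)$, and by analyticity so does $\Ad(B_{\eps_0})$. Take a star with center $0$ and unit masses, such that the operators $R_i$ of the leaves span $\End(\g)$. Give all edges the weight $a$.

As $a\to\infty$, $\mathcal J/a$ tends to the operator of a solution at rest. By Theorem \ref{rest}, the star is a cluster for large $a$. Dividing the second set of equations in \eqref{resp} by $a$ shows that $Z_i\to Z_\infty:=(\sum_jR_j)^{-1}$. The equation of a leaf then gives
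\[
a(Z_i-Z_0)K_{i0}\longrightarrow[A,Z_\infty R_i].
\]
It suffices to show that the ranges of these limits span $\g$. If not, a non-zero covector $\ell$ satisfies $\ell[A,T]=0$ for all $T\in\End(\g)$. Taking $T=\xi\eta^T$ with $\ell\xi=1$ gives $\eta^TA=(\ell A\xi)\eta^T$ for all $\eta$. Then $A$ is scalar, which is impossible for a non-zero skew-symmetric operator.
\end{pf}

\begin{lem}\label{attach}
Add to a cluster an agent $*$ at any position in $B_{\eps_0}$, with mass $\tau^2$ and weights $a_{*j}=\tau b_j$, where the $b_j\geq0$ are not all zero. For small $\tau>0$ the result is a cluster. As $\tau\to0$, the old responses tend to their previous values $Z_j$, and
\[
Z_*\longrightarrow\Big(\sum_jb_jZ_jK_{*j}\Big)\Big(\sum_jb_jK_{*j}\Big)^{-1}.
\]
\end{lem}
\begin{pf}
The old linear equations change by $O(\tau)$, and the new one is
\[
\tau\dot\phi_*=-\sum_jb_jR_*^{-1}K_{*j}(\phi_*-\phi_j)-\tau A\phi_* .
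\]
Modulo constants, this is a singularly perturbed linear system. Its slow part is the old Hurwitz system. Its fast matrix is the negative of a sectorial operator, and is Hurwitz as well. So the whole system is Hurwitz for small $\tau$ \cite[Chapter 11]{Khalil}. For the responses, divide the equation of $*$ in \eqref{resp} by $\tau$ and let $\tau\to0$.
\end{pf}

On the circle, the limit in Lemma \ref{attach} would be a convex combination of the old responses. Here the coefficients are slightly rotated, and repeating the operation leaves every convex hull.

\begin{lem}\label{lever}
There is a cluster with unit masses in which $0$ is an interior point of the convex hull, in $\End(\g)$, of the responses of the ports.
\end{lem}
\begin{pf}
Start with the responses of the cluster in Lemma \ref{star}. Let $\mathcal S$ be the closure of the set generated from them by the operations
\begin{align}
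(T,T')\longmapsto\big(T+bT'K(e,h)\big)\big(I+bK(e,h)\big)^{-1},\qquad b>0,\ h\in B_{\eps_0}. \label{op}
\end{align}
Every finite subset of $\mathcal S$ can be approximated by responses of ports of a single cluster. Indeed, by Lemma \ref{attach}, a new agent with one neighbor copies the response of that neighbor, with arbitrarily small error, to any desired position. To perform \eqref{op}, copy $T$ to $e$ and $T'$ to $h$, and attach a new port to the two copies with coefficients $1$ and $b$. The assertion follows by induction and continuity.

We claim that $\mathcal S=\End(\g)$. The choice $h=e$ shows that $\mathcal S$ is convex. If the claim fails, take a boundary point $T$ of $\mathcal S$. The closed convex cone $\mathcal C$ generated by $\mathcal S-T$ then lies in a half-space. The value of \eqref{op} differs from $T$ by
\[
b\,(T'-T)K(e,h)\big(I+bK(e,h)\big)^{-1}.
\]
Dividing by $b$ and letting $b\to0$ gives $\mathcal CK(e,h)\subset\mathcal C$. By \eqref{Kexp}, $K(e,\exp(\xi/l))^l\to\exp(-\frac12\ad_\xi)$ as $l\to\infty$. Hence $\mathcal C\Ad_g\subset\mathcal C$ for all $g\in G$.

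The Haar mean of $\Ad_g$ is zero. A linear functional that is non-negative on $\mathcal C$ therefore vanishes on every orbit $T''\Ad(G)$ with $T''\in\mathcal C$. So $\mathcal C$ is a linear subspace. Since $\Ad(G)$ spans $\End(\g)$, it is a right ideal. It contains the differences of Lemma \ref{star}, whose ranges span $\g$, and so it contains $I$. Then $\mathcal C=\End(\g)$, a contradiction.

Approximating the vertices of a simplex about $0$ now gives a cluster with the required property, except for its masses. The property is open, so the masses can be taken rational. Multiplying all masses and weights by a common factor makes the masses integers. This leaves $\mathcal J$ unchanged and multiplies the responses by a positive constant.

Replace agent $i$ by $m_i$ agents of unit mass at $h_i$. Join the copies of $i$ to the copies of $j$ with weight $a_{ij}/(m_im_j)$, and to each other with weight $b$. The variations that agree on the copies of each agent form an invariant subspace, which carries the old operator. The variations that sum to zero on the copies of each agent form an invariant complement. Since $K(h_i,h_i)=R_i$, the edges of weight $b$ contribute $-bm_iI$ to its $i$th block. The complement is therefore Hurwitz for large $b$. By \eqref{resp}, each copy of $i$ has response $Z_i$.
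\end{pf}

\subsection{Phase equations with signed couplings}

The function $f$ of Lemma \ref{root} is now analytic, odd and periodic, with $f'(0)=1$.

\begin{lem}\label{phase}
For every $\eps_1>0$, there are an integer $k$ and real numbers $\beta_c,z_{cc'}$ such that
\begin{align}
\dot\theta_c=\beta_c+\sum_{c'=0}^kz_{cc'}f(\theta_c-\theta_{c'}),\qquad c=1,\dots,k,\quad\theta_0=0, \label{signed}
\end{align}
has a normally attracting manifold $N\subset(-\eps_1,\eps_1)^k$. There is also a smooth map $\chi$, defined near $N$, that restricts to a diffeomorphism $N\to M$ and carries the vector field on $N$ into $\mathcal U$.
\end{lem}
\begin{pf}
Let $\Psi$ be the local inverse of $f/f'$ at $0$. Restrict it to an interval $\mathcal I$ about $0$ so small that $|\Psi|<\eps_1$ and that $\Psi(s)$ is an exponentially stable equilibrium of $\dot u=-f(u)+sf'(u)$. Put $\sigma=f\circ\Psi$.

The function $\sigma$ is not a polynomial. Otherwise it has a degree $l\geq1$, and by analyticity $f(f')^l=\sum_{j\leq l}\sigma_jf^j(f')^{l-j}$ on all of $\mathbb R$. At a positive maximum of $f$, this gives $\sigma_l=0$, a contradiction. Each derivative of $\sigma$ thus has only countably many zeros. Choose $s_0\in\mathcal I$ at which neither $\sigma$ nor any of its derivatives vanishes.

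Embed $M$ inside a closed ball in $\mathbb R^D$, and extend $X$ so that $M$ is normally attracting. Consider the functions $\sigma(s_0+\langle\zeta,x\rangle)$ on this ball, for small $\zeta$. The $C^r$ closure of their span contains their $\zeta$-derivatives at $0$, which are non-zero multiples of all monomials. The span is therefore dense. By persistence, some system
\begin{align}
\dot x_j=\sum_l\gamma_{jl}\,\sigma(s_0+\langle\zeta_l,x\rangle),\qquad j=1,\dots,D, \label{ridge}
\end{align}
has a normally attracting manifold whose vector field is carried into $\mathcal U$ by the nearest point projection to $M$.

Put $\zeta_{l0}=s_0$. Take as phases the variables $\eta x_0,\dots,\eta x_D$ and $u_l$, with
\begin{align*}
\eta\dot x_0&=\Lambda\big(f(\eta)-f(\eta x_0)\big),\qquad
\eta\dot x_j=\eta\sum_l\gamma_{jl}f(u_l-\eta x_j)\quad(j\geq1),\\
\dot u_l&=\Lambda\Big(-f(u_l)+\sum_{j=0}^D\frac{\zeta_{lj}}{\eta}\big(f(u_l)-f(u_l-\eta x_j)\big)\Big).
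\end{align*}
Since $f$ is odd, this has the form \eqref{signed}. As $\eta\to0$, it converges in $C^r$ on compact sets to
\[
\dot x_0=\Lambda(1-x_0),\quad\dot x_j=\sum_l\gamma_{jl}f(u_l),\quad
\dot u_l=\Lambda\Big(-f(u_l)+f'(u_l)\sum_{j=0}^D\zeta_{lj}x_j\Big).
\]
The fast variables have the exponentially stable equilibrium $x_0=1$, $u_l=\Psi(s_0+\langle\zeta_l,x\rangle)$, and the slow system is \eqref{ridge}. Choose $\Lambda$ large and then $\eta$ small. The slow manifold theorem and persistence give $N$. The map $\chi$ is the nearest point projection of $(x_1,\dots,x_D)$ to $M$.
\end{pf}

\subsection{Weak coupling of clusters}\label{weak}

\textbf{Proof of Theorem \ref{univ}:}

\emph{The target vector field.} Apply Lemma \ref{phase} with $\eps_1=\eps_0/\|\Omega\|$. Let $Q$ be the orthogonal projection of $\g$ onto $\mathbb R\Omega$. With $y_0=e$, define a vector field $\mathcal Y$ on $G^k$ by
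\begin{align}
y_c^{-1}\dot y_c=\beta_c\Omega+\sum_{c'=0}^kz_{cc'}QF(y_{c'}^{-1}y_c)-\Lambda'(I-Q)F(y_c). \label{target}
\end{align}
By Lemma \ref{root}, the torus $y_c=\exp(\theta_c\Omega)$ is invariant and carries \eqref{signed}. The last term of \eqref{target} vanishes on this torus, and contributes $-\Lambda'(I+O(\theta_c))$ to the normal linearization. We take $\eps_0$ small enough that the $O(\theta_c)$ term has norm at most $\frac12$ for $|\theta_c|<\eps_1$. For large $\Lambda'$, the manifold $N$ is then normally attracting for $\mathcal Y$.

Let $\mathcal Y_0$ generate the flow $y_c\mapsto\exp(-t\Omega)y_c\exp(t\Omega)$. This flow is the identity at time $4\pi$, and it preserves $\mathcal Y$. Extend $\chi$ to a neighborhood of $N$ in $G^k$ by defining $\theta_c\Omega=Q\log y_c$. The extension is constant along the flow of $\mathcal Y_0$.

\emph{The network.} Take copies $c=0,\dots,k$ of the cluster of Lemma \ref{lever}, with natural velocities \eqref{design}. Before they are coupled, the configurations $g_{c,i}=x_ch_i$ form an invariant manifold $G^{k+1}$, on which $x_c^{-1}\dot x_c=\Omega$. This flow is isometric and each cluster is stable. The manifold is therefore normally attracting for every $r$. Its stable bundle is smooth, being given in each cluster by the variations $x_c\exp(\phi_i)h_i$ with $\Pi\phi=0$.

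Add terms $\delta v_{c,i}$ to the left velocities. At $\phi=0$ this gives
\[
x_c^{-1}\dot x_c-\Omega+\dot\phi_i=\delta R_i^{-1}v_{c,i}.
\]
Write the perturbed manifold as a graph of size $O(\delta)$ in the stable bundle. Since that bundle is invariant, the unperturbed equation for $x_c$ has no term linear in $\phi$. Applying $\Pi$, we find the reduced system
\begin{align}
x_c^{-1}\dot x_c=\Omega+\delta\sum_iZ_iv_{c,i}+O(\delta^2), \label{reduced}
\end{align}
where the error is in $C^r$.

We use two kinds of terms. First, adding $\delta\beta_cR_i\Omega$ to each natural velocity of cluster $c\geq1$ contributes $\delta\beta_c\Omega$ to \eqref{reduced}. Second, for $c<c'$, join every port $i$ of cluster $c$ to every port $j$ of cluster $c'$ by an edge of weight $\delta b_{ij}>0$. This contributes $\delta Z_{cc'}F(x_{c'}^{-1}x_c)$ to the equation of $c$ and $\delta Z_{c'c}F(x_c^{-1}x_{c'})$ to that of $c'$, where
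\[
(Z_{cc'},Z_{c'c})=-\sum_{i,j}b_{ij}(Z_i,Z_j).
\]
By Lemma \ref{lever}, $0$ is interior to the convex hull of the pairs $(Z_i,Z_j)$. So every pair of operators is obtained from suitable positive $b_{ij}$. Choose these separately for each pair of clusters, so that $Z_{0c'}=0$ and the remaining $Z_{cc'}$ are the coefficients in \eqref{target}. The resulting graph is connected.

The construction commutes with a common left translation. It thus gives a normally attracting manifold in shape space with coordinates $y_c=x_0^{-1}x_c$, on which the vector field is
\begin{align}
\mathcal Y_0+\delta\mathcal Y+O(\delta^2). \label{final}
\end{align}

\emph{Passage to the limit.} Let $1/\delta$ tend to infinity through multiples of $4\pi$. In coordinates moving with $\mathcal Y_0$, and in the time $\delta t$, the field \eqref{final} is $\mathcal Y+O(\delta)$, uniformly in $C^r$. Its time-$1/\delta$ map therefore converges in $C^r$ to the time-one map of $\mathcal Y$. By persistence, this map has a normally attracting manifold $N_\delta$ converging to $N$ in $C^r$.

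The flow of \eqref{final} commutes with the map, and $N_\delta$ is the maximal invariant set in a neighborhood. Hence $N_\delta$ is invariant under the flow for small times, and so for all times. It is normally attracting within a normally attracting manifold, and is thus asymptotically stable in shape space.

For small $\delta$, $\chi$ restricts to a diffeomorphism $N_\delta\to M$. Since $d\chi(\mathcal Y_0)=0$, it carries \eqref{final} to $\delta X'$, where $X'$ converges in $C^1$ to the vector field of Lemma \ref{phase}. So $X'\in\mathcal U$. Finally, on $N_\delta$ we have $d(g_{c,i},x_0)\leq2\eps_0+o(1)$, and all pairwise distances are less than $\eps$. \hfill$\square$

\begin{cor}
Let $\g$ be simple and let $V$ be admissible and real-analytic. For every $\eps>0$, each of the following occurs in some network \eqref{sync}.
\begin{enumerate}
\item There are more than any prescribed number of stable $\eps$-cohesive locked solutions with distinct shapes.
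\item A non-empty open set of solutions is $\eps$-cohesive, and their shapes converge to a non-constant periodic orbit.
\item A non-empty open set of solutions is $\eps$-cohesive, and their shapes converge to an invariant manifold carrying an Anosov flow.
\end{enumerate}
\end{cor}
\begin{pf}
Apply Theorem \ref{univ} to a finite set, to a rotation of the circle, and to the geodesic flow of a closed hyperbolic surface. In the first case, the normally attracting points constructed above are Hurwitz equilibria. In the other two, having no zeros and being Anosov are $C^1$-open properties. Asymptotic stability keeps all nearby solutions $\eps$-cohesive.
\end{pf}

\section{Conclusion and Future Work}

On a non-Abelian compact connected Lie group, cohesiveness guarantees locking only at a scale that depends on the graph. Among bounds in terms of the Laplacian eigenratio, the best order is $\kappa^{-1/4}$. Rotation of the locked solution is essential to this, since solutions at rest have a graph-independent stability radius. For simple Lie algebras and analytic potentials, no fixed degree of cohesiveness excludes multistability, oscillation or chaos.

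Several questions remain. Theorem \ref{suff} is optimal on rings, but it need not be optimal on each individual graph, and the correct radius for a given tree is not determined here. The networks of Theorem \ref{univ} are large and have widely separated weights, and the proof does not bound their size. It would be interesting to know whether cohesive chaos already occurs on unweighted rings at the scale $n^{-1/2}$.

\begin{thebibliography}{99}

\bibitem{BPM}
C.~Bick, M.~J. Panaggio, and E.~A. Martens.
\newblock Chaos in Kuramoto oscillator networks.
\newblock {\em Chaos}, 28:071102, 2018.

\bibitem{DeV}
L.~DeVille.
\newblock Synchronization and stability for quantum Kuramoto.
\newblock {\em Journal of Statistical Physics}, 174:160--187, 2019.

\bibitem{DB}
F.~D\"orfler and F.~Bullo.
\newblock Synchronization in complex networks of phase oscillators: A survey.
\newblock {\em Automatica}, 50(6):1539--1564, 2014.

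\bibitem{Eps}
H.~Epstein.
\newblock Synthesis of passive RC networks with gains greater than unity.
\newblock {\em Proceedings of the IRE}, 39:833--835, 1951.

\bibitem{Fen71}
N.~Fenichel.
\newblock Persistence and smoothness of invariant manifolds for flows.
\newblock {\em Indiana University Mathematics Journal}, 21:193--226, 1971.

\bibitem{Fen79}
N.~Fenichel.
\newblock Geometric singular perturbation theory for ordinary differential equations.
\newblock {\em Journal of Differential Equations}, 31:53--98, 1979.

\bibitem{GH}
J.~Guckenheimer and P.~Holmes.
\newblock {\em Nonlinear Oscillations, Dynamical Systems, and Bifurcations of Vector Fields}.
\newblock Springer, 1983.

\bibitem{HR}
S.-Y. Ha and S.~W. Ryoo.
\newblock On the emergence and orbital stability of phase-locked states for the Lohe model.
\newblock {\em Journal of Statistical Physics}, 163:411--439, 2016.

\bibitem{HPS}
M.~W. Hirsch, C.~C. Pugh, and M.~Shub.
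\newblock {\em Invariant Manifolds}.
\newblock Lecture Notes in Mathematics 583, Springer, 1977.

\bibitem{HI}
F.~C. Hoppensteadt and E.~M. Izhikevich.
\newblock {\em Weakly Connected Neural Networks}.
\newblock Springer, 1997.

\bibitem{Khalil}
H.~K. Khalil.
\newblock {\em Nonlinear Systems}.
\newblock Prentice Hall, third edition, 2002.

\bibitem{LLPS}
M.~Leshno, V.~Ya. Lin, A.~Pinkus, and S.~Schocken.
\newblock Multilayer feedforward networks with a nonpolynomial activation function can approximate any function.
\newblock {\em Neural Networks}, 6:861--867, 1993.

\bibitem{Lohe}
M.~A. Lohe.
\newblock Non-Abelian Kuramoto models and synchronization.
\newblock {\em Journal of Physics A}, 42:395101, 2009.

\bibitem{Pol}
P.~Pol\'a\v{c}ik.
\newblock Complicated dynamics in scalar semilinear parabolic equations in higher space dimension.
\newblock {\em Journal of Differential Equations}, 89:244--271, 1991.

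\bibitem{Ryoo}
S.-Y. Ryoo.
\newblock Asymptotic formation and orbital stability of phase-locked states in Kuramoto--Lohe type synchronization models on Lie groups.
\newblock arXiv:2109.14761, 2021.

\bibitem{SBM}
R.~Seshan, R.~N. Banavar, and A.~D. Mahindrakar.
\newblock A unified framework for consensus and synchronization on Lie groups admitting a bi-invariant metric.
\newblock arXiv:2209.00345, 2022.

\bibitem{Vak}
S.~A. Vakulenko.
\newblock Dissipative systems generating any structurally stable chaos.
\newblock {\em Advances in Differential Equations}, 5:1139--1178, 2000.

\end{thebibliography}

\end{document}
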